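# Computing High-Accuracy Critical Points in Variational Image Colorization is CLS-Complete, and PLS-Complete with Binary Votes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of the biconvex colorization model that Tan, Pierre and Nikolova minimize by inertial alternating splitting. When the accuracy $\varepsilon$ is given in binary, computing an $\varepsilon$-critical point is CLS-complete. Computing one that selects a single color candidate at each pixel is PLS-complete. Hardness holds with two candidates per pixel, a chessboard as gray-scale image, arbitrary fixed model weights, and a smoothing threshold that is zero or inverse polynomial. The candidates have polynomially many bits. Hence, unless all of CLS is solvable in polynomial time, no choice of inertia, stepsizes or Bregman distances reaches accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

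## 1 Introduction

### 1.1 Image Colorization

Exemplar-based colorization extracts, for each pixel of a gray-scale image, a few color candidates from a reference image. The variational models of [5, 19] choose among them by jointly estimating a chrominance $u$ of small total variation and votes $w$ for the candidates. The functional of [19] is convex in $u$ and linear in $w$, but it is not jointly convex.

Tan, Pierre and Nikolova [22] minimize it with an inertial Bregman alternating scheme. They study convergence to a critical point and observe an acceleration over PALM [4], without bounding the number of iterations. They also observe votes that are still fractional after 500 iterations, whereas a minimizer is expected to have binary votes.

Two improvements are therefore natural to seek. The first is a guaranteed fast rate, for instance a linear rate with polynomial constants. The second is to obtain binary votes, or a local minimizer, at little extra cost. We show that each would imply a collapse of complexity classes, whatever the algorithm.

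### 1.2 Complexity of Local Optimization

The class PLS [14] contains the problems solvable by discrete local search, such as finding a locally maximal cut [20]. The class PPAD [18] captures Brouwer fixed points. Their intersection equals the class CLS of continuous local search [6, 10], which is intractable under cryptographic assumptions [13].

The closest earlier result is due to Fearnley, Goldberg, Hollender and Savani [11]: finding a KKT point of a quadratic over a box is CLS-complete. Later work treats network games [2], polynomially bounded coefficients [7], and Hessians with two negative eigenvalues [23]. Hardness is also known for local minimizers of quadratic programs [1], for second-order stationary points [15], and for local search in Euclidean clustering [17].

These results do not cover colorization, where the regularizer is prescribed and acts only between neighboring pixels. There is also a less visible obstacle. After $u$ is eliminated, the functional is concave in $w$, and each switch of a vote in the smoothed model releases a definite amount of energy (Remark 1). An influential vote thus cannot move back and forth in response to exponentially small forces, as variables do in the classical reductions.

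We therefore work with *graded programs*, in which each variable is stationary only up to a tolerance proportional to its own weight. We prove them hard by amplifying a checkable witness from the smallest weight to a large one. Each amplification step creates saddle points, which we either exclude through binary votes or hide behind a PPAD-hard problem. We then draw the program on a chessboard, where the two chrominance channels allow wires to cross.

Several tools are borrowed. Weights that decrease along a circuit go back to Krentel [16]. Repeating a computation at geometrically spaced scales is in the spirit of Skopalik and Vöcking [21]. Combining a PLS instance with a PPAD instance follows [10], and the penalty in Proposition 1 is a variant of a gate from [11]. Lemma 1 is the min-max construction of Bernasconi and Castiglioni [3], which we reprove in the form we need.

Section 2 states the main result, and Section 3 introduces graded programs. Section 4 proves their hardness, Section 5 embeds them in images, and Section 6 completes the proof.

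## 2 The Colorization Problem

### 2.1 Variational Model

Fix rationals $\lambda,\gamma>0$ and a rational rectangle $\mathcal R\subset\mathbb R^2$, parallel to the axes, with $0$ in its interior. The choice in [22] is $\lambda=10^{-3}$, $\gamma=25$ and $\mathcal R=[-111,111]\times[-157,157]$.

Let $\Omega$ be a rectangular pixel grid, $Y$ the luminance, and $c_1(x),c_2(x)\in\mathcal R$ the candidates at pixel $x$. For $u=(U,V)\in\mathcal R^\Omega$ and $w\in[0,1]^\Omega$, the model is

$$
\begin{aligned}
J(u,w)={}&\sum_{x\in\Omega}\sqrt{\max\{\alpha,\gamma\|\nabla Y(x)\|^2\}+\|\nabla u(x)\|^2}\\
&+\frac\lambda2\sum_{x\in\Omega}\Big((1-w(x))\|u(x)-c_1(x)\|^2+w(x)\|u(x)-c_2(x)\|^2\Big).
\end{aligned}\tag{1}
$$

Here $\nabla$ denotes forward differences, set to zero across the boundary. The case $\alpha=0$ is the model of [19], and $\alpha>0$ is the smoothing introduced in [22].

**Definition 1** A feasible pair $(u,w)$ is *$\varepsilon$-critical* if no feasible change of $u$ alone, or of $w$ alone, lowers $J$ by more than $\varepsilon$. It is *binary* if $w\in\{0,1\}^\Omega$.

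With its constraints, $J$ is a smooth biconvex coupling plus a convex function of each block. Hence the $0$-critical points are exactly the critical points of [22]. A point with a subgradient of norm at most $\eta$ is $\varepsilon$-critical, with $\varepsilon$ equal to $\eta$ times the diameter of the feasible set.

### 2.2 Complexity of the Problem

An instance consists of rational $Y,c_1,c_2$, $\alpha\ge0$ and $\varepsilon>0$, all written in binary.

**Theorem 1** *For every fixed $\lambda,\gamma,\mathcal R$ as above, the following assertions hold.*

(a) *Computing an $\varepsilon$-critical point of (1) is CLS-complete.*

(b) *Computing a binary $\varepsilon$-critical point is PLS-complete.*

(c) *Computing a point within distance $\varepsilon$ of a local minimizer is PLS-hard.*

*Hardness holds when $Y$ is a chessboard of square blocks with values $0$ and $1$, both for $\alpha=0$ and for $\alpha=|\Omega|^{-5}$.*

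Hardness extends to more candidates by repeating one of them. For $\alpha=|\Omega|^{-5}$, the gradient of the regularizer has a polynomial Lipschitz constant, at most $8/\sqrt\alpha$.

**Remark 1** High precision is essential. Exact alternating minimization finds a binary $\varepsilon$-critical point in $O(1+J^0/\varepsilon)$ rounds, where $J^0$ is the initial value.

Suppose moreover that $\alpha>0$ and that distinct candidates of a pixel are at distance at least $\Delta$. Since the candidates lie in $\mathcal R$, each $u$-step ends with $\nabla_uJ=0$. A change of a selected color then makes $\|\nabla_uJ\|\ge\lambda\Delta$, so the next $u$-step gains at least $\lambda^2\Delta^2/(2\lambda+16/\sqrt\alpha)$. The number of rounds is thus polynomial in $J^0$, $1/\alpha$ and $1/\Delta$. Our instances have exponentially small $\varepsilon$ and $\Delta$.

## 3 Mathematical Preliminaries

### 3.1 Notations

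Throughout, "polynomial" refers to the size of the instance being reduced, and all constructions and decodings take polynomial time. We write $t_+=\max\{t,0\}$, and $\operatorname{clip}$ for the projection onto $[0,1]$. Set

$$\varrho(t)=\tfrac12t_+^2,\qquad \theta(t)=4\varrho(t)-8\varrho(t-\tfrac12)+4\varrho(t-1),\qquad [t]=\theta(3t-1).$$

The step $\theta$ vanishes for $t\le0$, equals $1$ for $t\ge1$, and satisfies $0\le\theta'\le2$. Thus $[t]$ rounds every $t\notin(\frac13,\frac23)$ to a bit.

A *network* of depth $D$ alternates rational affine maps with $D$ coordinatewise applications of $\varrho$. It is *small* if $D$ is bounded by an absolute constant and its dimensions and coefficients are polynomially bounded.

We have $t^2=2\varrho(t)+2\varrho(-t)$ and $4st=(s+t)^2-(s-t)^2$. Small networks are therefore closed under sums of polynomially many terms, and under a bounded number of products and compositions. On a cube of polynomial radius about $0$, their values, their gradients and the Lipschitz constants of their gradients have computable polynomial bounds.

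### 3.2 Two Complete Problems

Identify $\{0,1\}^n$ with the integers below $2^n$, most significant bit first. In the problem ITER, one is given a circuit $S:\{0,1\}^n\to\{0,1\}^n$ with $S(0)>0$. With $\mathcal V=\{v:S(v)>v\}$, the task is to find $v\in\mathcal V$ such that $S(v)\notin\mathcal V$. This problem is PLS-complete (see [10]).

In PURE-CIRCUIT, each of $\nu$ nodes is an output of exactly one gate and must receive a value in $\{0,1,\bot\}$. There are two kinds of gates.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is a bit, and both equal the input when the input is a bit.

This problem is PPAD-complete [8].

Attach an affine function $\mathcal L_j$ to each node $j$. It is $1-z_l-z_{l'}$ for the output of a NOR gate with inputs $l,l'$. For the two outputs of a PURIFY gate with input $l$, it is $2z_l$ and $2z_l-1$. Call $z\in[0,1]^\nu$ *good* if, for all $j$,

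$$\mathcal L_j(z)\ge0.6\Rightarrow z_j\ge0.9,\qquad \mathcal L_j(z)\le0.4\Rightarrow z_j\le0.1 .$$

A good point solves PURE-CIRCUIT: read values at least $0.9$ as $1$, values at most $0.1$ as $0$, and the others as $\bot$.

### 3.3 Graded Programs

**Definition 2** A *graded program* has variables $z\in[0,1]^m$ with weights $\omega_i=4^{-r_i}$, and an objective $F=\sum_r4^{-r}F_r$. The integers $m,r_i,r$ are polynomially bounded. Each $F_r$ is a small network plus a quadratic with polynomially bounded coefficients, and it involves only variables with $r_i\le r$. The program is *quadratic* if every $F_r$ is.

Some variables may carry a *vote* $\sigma_i\in[0,1]$; for the others, put $\sigma_i=0$. The *slope* of $z_i$ is $g_i=\omega_i^{-1}\partial_iF(z)-\sigma_i$. A *$\delta$-solution* satisfies, for all $t\in[0,1]$,

$$g_i\,(z_i-t)\le\delta\ \text{ for each variable},\qquad(\tfrac12-z_i)(\sigma_i-t)\le\delta\ \text{ for each vote}.\tag2$$

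It is *binary* if all votes lie in $\{0,1\}$.

**Proposition 1** *Given a graded program and an inverse polynomial $\delta$, one can construct a quadratic graded program with additional variables and the same votes, and an inverse polynomial $\delta'$, such that every $\delta'$-solution restricts to a $\delta$-solution.*

**Proof.** Since the depth is bounded, it suffices to remove the first layer of each network. Write the network in $F_r$ as $G(\varrho(t_1),\varrho(t_2),\dots)$, where the $t_l$ are affine in $z$ and $|t_l|\le T$, with $T\ge1$. Let $\Gamma\ge1$ bound $\nabla G$ and its Lipschitz constant for arguments in $[0,2T^2]$. Put $M=4T^2\Gamma$, and let $N$ be an integer chosen below.

For each $t=t_l$ and $0\le k<N$, set $\tau_k=t/(2T)-k/(2N)\in[-1,\frac12]$, and introduce variables $a_k,a_k'$ of weight $4^{-r}$. Replace $\varrho(t)$ by $\tilde\varrho=\frac{2T^2}N\sum_ka_k$, and add to $F_r$ the penalty

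$$\frac M2\sum_k\big((a_k-\tau_k)^2+(a_k'+\tau_k)^2-\tau_k^2\big).$$

At a $\delta'$-solution, let $\mu=\partial G/\partial\tilde\varrho$ and $e=2T^2\mu/(NM)$, so that $|e|\le1/(2N)$. The slopes of $a_k$ and $a_k'$ are $M(a_k-\tau_k+e)$ and $M(a_k'+\tau_k)$. Testing (2) at $(\tau_k-e)_+$ and $(-\tau_k)_+$ shows that $a_k$ and $a_k'$ are within $\sqrt{\delta'/M}$ of these two values. Hence

$$\tilde\varrho=\varrho(t)+O\big(T^2/N+T^2\sqrt{\delta'}\big).$$

The derivative of the penalty in $\tau_k$ is

$$M(\tau_k-a_k+a_k')=M\big((\tau_k)_+-(\tau_k-e)_+\big)+O(\sqrt{M\delta'}).$$

The main term equals $Me\,\vartheta_k$ with $\vartheta_k\in[0,1]$, where $\vartheta_k=1$ if $\tau_k>|e|$ and $\vartheta_k=0$ if $\tau_k<-|e|$. Thus $\sum_k\vartheta_k=Nt_+/T+O(1)$, and the derivative of the penalty in $t$ is

$$\mu\,\varrho'(t)+O\big(\Gamma T/N+N\sqrt{M\delta'}\big).$$

By the chain rule, the old and new gradients of $F_r$ in the old variables differ by at most $1/N+N\sqrt{\delta'}$ times a polynomial independent of $N$ and $\delta'$. The same holds for the slopes, because $\sum_{r\ge r_i}4^{-r}\le2\omega_i$. Choose $N$ large, and then $\delta'$ small. ■

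## 4 Hard Graded Programs

### 4.1 Ridges

A *ridge* is a small network $\Psi(\xi,x)$ on a unit cube, where the variables $\xi_1,\dots,\xi_k$ may carry votes. Put $p_a=\partial_{\xi_a}\Psi-\sigma_a$. We will use the following sign condition.

**Assumption (R)** For all $a$, one has $|p_a|\le2$. Moreover, $p_a\ge\frac14$ if $\xi_a\le\frac14$, and $p_a\le-\frac14$ if $\xi_a\ge\frac34$.

A point is *$\delta_0$-balanced* if $|p_a|\le\delta_0$ for all $a$, and $\partial_{x_l}\Psi\cdot(x_l-t)\le\delta_0$ for all $l$ and all $t\in[0,1]$.

**Example 1** The *sharp ridge* is $\Psi=\xi/2$, with a single variable that carries a vote. Here $p=\frac12-\sigma$. In a binary $\delta$-solution with $\delta<\frac14$, it satisfies (R) by (2), and it is never $\frac14$-balanced.

Our second ridge has balanced points, but they are hard to find. It rests on the following lemma.

**Lemma 1 (after [3])** *From a PURE-CIRCUIT instance one can construct a small network $f(x,y)$ and an inverse polynomial $\varepsilon_1\le1$ with the following property. Every $(x,y)\in[0,1]^k\times[0,1]^k$ such that*

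$$\partial_{x_l}f\cdot(x_l-t)\le\varepsilon_1,\qquad\partial_{y_l}f\cdot(y_l-t)\ge-\varepsilon_1\qquad\text{for all }l\text{ and all }t\in[0,1]\tag3$$

*yields a good point.*

**Proof.** Let $M=1600(3\nu+1)$ and $\ell_N=1+\ln(2N+1)$. Choose a polynomial $N$ with $N\ge M(1+440\nu^3M\ell_N)$, and put $\varepsilon_1=1/(M(2N+1)^2)$.

For each node $j$ and each integer $|i|\le N$, take $x^{ji},y^{ji}\in[0,1]^\nu$ and set $d^{ji}=x^{ji}-y^{ji}$. With $G_l=\frac12-\mathcal L_l$, define

$$H_j=\sum_i\langle G(x^{ji}),d^{ji}\rangle,\quad E_j=\sum_i\|d^{ji}\|^2,\quad b_j=\theta(E_j-3\nu),\quad s_j=\theta(5\mathcal L_j(b)-2),$$

$$f=\sum_js_jH_j+\sum_{j,i}\frac iM\|d^{ji}\|^2 .$$

Put $\Delta_j=\sum_{j'}H_{j'}\,\partial s_{j'}/\partial E_j$ and $\eta_{ji}=i/M+\Delta_j$. Dropping the indices $j,i$, we have

$$\partial_{x_l}f=s\,\partial_{x_l}H+2\eta d_l,\qquad\partial_{y_l}f=-sG_l(x)-2\eta d_l,$$

with $|G_l|\le\frac32$ and $|\partial_{x_l}H|\le4\nu$. If $\eta>0$, test the first inequality of (3) at $t=y_l$. If $\eta<0$, test the second at $t=x_l$. In both cases $2|\eta|d_l^2\le4\nu s|d_l|+\varepsilon_1$, so

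$$|d_l|\le2\nu s/|\eta|+\sqrt{\varepsilon_1/|\eta|}.$$

For fixed $j$, the $\eta_{ji}$ form a progression of step $1/M$, and at most two of them lie in $(-1/M,1/M)$. Summation gives

$$\sum_i\|d^{ji}\|_1\le\nu\,(3+4\nu Ms_j\ell_N).\tag4$$

Hence $|H_j|\le11\nu^2M\ell_N$. Since $|\partial s_{j'}/\partial E_j|\le40$, we get $|\Delta_j|\le440\nu^3M\ell_N$. So for each $j$, at least $M$ indices $i$ satisfy $|\eta_{ji}|\le1$.

Suppose that no $x^{ji}$ is good. We show that $b$ is good. If $\mathcal L_j(b)\le0.4$, then $s_j=0$, so (4) gives $E_j\le3\nu$ and $b_j=0$.

If $\mathcal L_j(b)\ge0.6$, then $s_j=1$. Take $i$ with $|\eta_{ji}|\le1$, and suppose that $\|d^{ji}\|_\infty\le\frac1{40}$. When $G_l(x)\ge0.1$, the second inequality of (3) gives $y_l\le20\varepsilon_1$, so $x_l\le0.1$. Likewise, $G_l(x)\le-0.1$ gives $x_l\ge0.9$. Then $x^{ji}$ is good, which was excluded. Therefore $E_j\ge M/1600=3\nu+1$ and $b_j=1$. ■

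**Lemma 2** *From a PURE-CIRCUIT instance one can construct a ridge without votes that satisfies (R) everywhere, and an inverse polynomial $\delta_0$, such that every $\delta_0$-balanced point yields a good point.*

**Proof.** Take $f$ from Lemma 1, and let $\Gamma\ge1$ bound $\nabla f$ and its Lipschitz constant on $[-2,3]^{2k}$. Set $y_a=4\xi_a-\frac32$, $\bar y_a=\operatorname{clip}y_a$, $\chi=\varepsilon_1/(16k\Gamma^2)$ and

$$\Psi=\chi f(x,y)-\tfrac14\sum_a\big(\varrho(-y_a)+\varrho(y_a-1)\big).$$

Then $p_a=4\chi\,\partial_{y_a}f-(y_a-\bar y_a)$, and (R) follows from $4\chi\Gamma\le\frac14$.

Let $\delta_0=\chi\varepsilon_1/2$, and consider a balanced point. Since $(y_a-\bar y_a)(\bar y_a-t)\ge0$, the pair $(x,\bar y)$ satisfies (3) with $\varepsilon_1/2$ in place of $\varepsilon_1$, the gradient being taken at $(x,y)$. Also $|y_a-\bar y_a|\le5\chi\Gamma$, so taking the gradient at $(x,\bar y)$ changes it by at most $5k\chi\Gamma^2\le\varepsilon_1/2$. Lemma 1 applies. ■

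### 4.2 Amplifying a Witness

Fix an ITER instance and a ridge $\Psi$. For $1\le j\le n$ and a parameter $v\in\{0,1\}^n$, consider a circuit that accepts $v'$ exactly when

$$v'\in\mathcal V,\qquad v'_l=v_l\ \ (l<j),\qquad v'_j=1 .$$

A *witness* for $(j,v)$ lists $v'$ and all gate values of an accepting run. It is nonzero, since $v'_j=1$. Witnesses are the Boolean vectors $y$ that satisfy a set of clauses in $(y,v)$, each with at most three literals on distinct variables. Let $h$ bound the length of $y$ and the number of clauses, and define

$$\Phi(y)=\sum_ly_l(1-y_l)+\sum_{\text{clauses}}\ \prod_{\text{literals }\ell}(1-\ell).$$

For a Boolean parameter and any witness $\hat y$, we have $0\le\Phi(y)\le2h\|y-\hat y\|_\infty$ on the unit cube.

**Levels.** A *level* consists of a copy $(\xi,x)$ of the ridge variables and $k$ vectors $y^1,\dots,y^k$, all of one weight $\omega$. It receives a parameter $v$ and an *offer* $q$. Its term in the objective is $\omega$ times

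$$\Psi(\xi,x)+\sum_{a=1}^k\Big(\tfrac12\|y^a-q\|^2-3\xi_a\,\theta\big(2-4\|y^a-q\|^2\big)+L\xi_a\Phi(y^a)-A\varrho(\xi_a-\tfrac34)\Big),\tag5$$

with $A$ and $L$ chosen below. With $e_a=\theta(16\xi_a-14)$, its *output* is

$$\sum_ae_a\,\theta\Big(1-\sum_{a'<a}e_{a'}\Big)\,[y^a],$$

where the rounding acts coordinatewise.

**Towers.** A *tower* is a sequence of levels with the same $j$ and the same parameter. From bottom to top, each level has four times the weight of the preceding one, and its offer is the output of the preceding one.

**Gates.** A NAND gate is a variable $z$ of weight $\omega$, with term $\omega z(b+b'-\frac32)$ and output $[z]$. Its inputs $b,b'$ are constant bits, outputs of earlier gates, or output coordinates of earlier tower tops.

**The program.** Put $v^0=0$. For $j=1,\dots,n$, install tower $j$ with parameter $v^{j-1}$, followed by gates that compute $v^j$. This vector is the $v'$-part of the top output if that output is nonzero, and $v^{j-1}$ otherwise. Finally, for each $j$, further gates compute the run of the $j$th circuit on $v'=S(v^n)$ with parameter $v^{j-1}$. This run is the offer at the bottom of tower $j$.

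List the gates and tower tops in this order. Give the $l$th item the weight $K^{-l}$, where $K\ge4$ is a power of $4$. Every tower extends down to the weight of the last gate divided by $K$.

**Constants.** The variables of a level enter other terms only through its output. These terms are lighter gates, or the two terms containing $q$ in the next level. Their contribution to a slope is therefore bounded by a polynomial $\beta\ge1$ that is independent of $A,L,K$. Enlarge $\beta$ so that it also bounds the $y$-derivatives of the sum of the two terms containing $q$ in (5). Set

$$A=16(\beta+4),\qquad\zeta=\frac1{4h+8},\qquad L=\frac{A+\beta+6}\zeta .$$

The terms that read a gate of weight $\omega$ have total weight $O(n\omega/K)$, and their derivatives, divided by their weights, have a polynomial bound independent of $K$. Choose a polynomial $K$ so that they contribute at most $\frac14$ to the slope of that gate.

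This is a graded program, once the term of a level of weight $4^{-r}$ is counted in $F_{r+1}$.

### 4.3 Analysis

**Proposition 2** *For every inverse polynomial $\delta_0$ there is an inverse polynomial $\delta<\frac14$ with the following property. Every $\delta$-solution in which all copies of the ridge satisfy (R) either yields a solution of ITER or contains a $\delta_0$-balanced copy.*

We first analyze a single level in such a solution. Call a quantity *negligible* if it is bounded by $\delta^{1/4}$ times a polynomial independent of $\delta$. We take $\delta$ small enough that the negligible quantities below are less than $\min\{\delta_0,\frac1{20}\}$.

**Lemma 3** *Suppose that the parameter of a level is Boolean.*

(a) *Its output is zero or a witness, whatever the offer.*

(b) *If its offer is a witness and its output is zero, then its ridge is $\delta_0$-balanced.*

**Proof.** The slope of $\xi_a$ is

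$$p_a-3\theta\big(2-4\|y^a-q\|^2\big)+L\Phi(y^a)-A(\xi_a-\tfrac34)_++\beta_a,\qquad|\beta_a|\le\beta.\tag6$$

Suppose that $\xi_a\ge\sqrt\delta$. By (2), this slope is at most $\sqrt\delta$, so $\Phi(y^a)\le\zeta$. Thus $y^a$ is within $2\zeta$ of a Boolean vector $\hat y^a$ in each coordinate. This vector is a witness, because a violated clause would contribute at least $\frac18>\zeta$.

Now move one coordinate of $y^a$ away from $\hat y^a$. A clause product can decrease only if that coordinate gives a false literal. The product then contains another factor that is at most $2\zeta$. Hence

$$\text{the derivative of }\Phi\text{ in this direction is at least }1-4\zeta-2h\zeta=\tfrac12.\tag7$$

If $\xi_a\ge\frac14$, the slope in this direction is at least $L/8-2\beta\ge1$. By (2),

$$\xi_a\ge\tfrac14\ \Longrightarrow\ \|y^a-\hat y^a\|_\infty\le\delta\ \text{ and }\ L\Phi(y^a)\text{ is negligible}.\tag8$$

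(a) If $\xi_a\ge\frac{13}{16}$, then (8) and the choice of $A$ make (6) at most $-1$, so $\xi_a\ge1-\delta$ and $e_a=1$. Otherwise $e_a=0$. The output is $\hat y^a$ for the first $a$ with $e_a=1$, and it is zero if there is none.

(b) All $\xi_a$ are now below $\frac{13}{16}$. The output vanishes near the current point, so no outside term contributes to the slopes of this level. Fix $a$.

The difference $y^a-q$ cannot be negligible. Otherwise (6) would be at most $-\frac12$, which forces $\xi_a\ge1-2\delta$. This excludes two cases, in each of which we test (2) for $y^a_l$ at $t=q_l$.

- If $\xi_a<\sqrt\delta$, the slope of $y^a_l$ is $y^a_l-q_l$ up to a polynomial multiple of $\sqrt\delta$. So $y^a-q$ would be negligible.
- If $\xi_a\ge\sqrt\delta$ and $\hat y^a=q$, then by (7) every term of that slope has a nonnegative product with $y^a_l-q_l$. So $(y^a_l-q_l)^2\le\delta$.

Hence $\xi_a\ge\sqrt\delta$ and $\hat y^a\ne q$. Then $\|y^a-q\|^2\ge(1-2\zeta)^2\ge\frac12$, and the $\theta$-term of (6) vanishes.

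Since (6) is at most $\sqrt\delta$, Assumption (R) gives $\xi_a>\frac14$. Thus $\xi_a\in(\frac14,\frac{13}{16})$, and (6) has absolute value at most $6\delta$. By (8), $p_a-A(\xi_a-\frac34)_+$ is negligible. Assumption (R) now excludes $\xi_a\ge\frac34$, so $p_a$ is negligible.

The variables $x$ occur only in $\Psi$, so (2) gives the remaining condition. ■

**Proof of Proposition 2.** A gate with Boolean inputs has a slope of absolute value at least $\frac14$, with the sign of $b+b'-\frac32$. Its output is therefore exactly the NAND of its inputs. By induction along the list and Lemma 3(a), all gates compute correctly, and each level outputs zero or a witness.

It follows that every $v^j$ lies in $\mathcal V$, and that $v=v^n$ agrees with $v^j$ on the first $j$ bits. If $S(v)\notin\mathcal V$, then $v$ solves ITER.

Otherwise, let $j$ be the first position at which $v$ and $S(v)$ differ. Since $S(v)>v$, we have $v_j=0$ and $S(v)_j=1$. The offer at the bottom of tower $j$ is thus a witness. If no ridge is balanced, Lemma 3 shows successively that every level of this tower outputs a witness. Then $v^j_j=1$, which contradicts $v_j=0$. ■

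## 5 Embedding in an Image

**Proposition 3** *Given a quadratic graded program and an inverse polynomial $\delta$, one can construct a chessboard $Y$, candidates in the interior of $\mathcal R$, and a rational $\varepsilon>0$ with the following property. For every $\alpha\in[0,|\Omega|^{-5}]$, each $\varepsilon$-critical point of (1) yields a $\delta$-solution, which is binary if the point is.*

### 5.1 Construction of the Image

Up to a constant, write $F=\frac12\sum_{i,j}Q_{ij}z_iz_j+\sum_iq_iz_i$ with $Q$ symmetric. For some polynomial $P\ge1$,

$$|Q_{ij}|\le P\min\{\omega_i,\omega_j\},\qquad|q_i|\le P\omega_i .$$

Write $\omega_i=d_i^2$. After sorting and inserting unused variables, we may assume that $d_i/2\le d_{i+1}\le d_i$.

Let $B\ge P^2$ be a large power of $4$, of polynomial size, to be fixed at the end. Multiplying $F$ and all weights by a common power of $4$, we may assume that $d_1\le B^{-7}$. In this section, implied constants depend only on $\lambda,\gamma,\mathcal R$. Put

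$$\Lambda=\lambda B^2,\qquad\kappa=\lceil B/\sqrt\gamma\,\rceil,\qquad\mu=\sqrt B,\qquad N=B^2/4 .$$

The image consists of blocks $p=(s,t)$, $1\le s,t\le2m+1$, each of $B\times B$ pixels, with $Y=(s+t)\bmod2$. The *corner* of a block is its bottom right pixel. Let $D_s=d_{\min\{\lceil s/2\rceil,m\}}$. In block $(s,t)$, the *normalized coordinates* of a color $(U,V)$ are

$$a=U/D_s,\qquad b=V/D_t .$$

The variable $z_i$ will be carried by $a$ along block row $2i$, and by $b$ along block column $2i$. For $p=(2i,2j)$, define

$$h_p(a,b)=\frac\mu2Q_{ij}ab+\mathbf 1_{i=j}\Big(\frac\kappa2\omega_i(a-b)^2+\mu q_ia\Big),$$

and set $h_p=0$ for all other blocks. The second derivatives of $h_p$ satisfy

$$h_{aa}=O(BD_s^2),\qquad h_{bb}=O(BD_t^2),\qquad h_{ab}=O(B\min\{D_s,D_t\}^2).$$

**Switches and ramps.** Let $\bar c=(1-w)c_1+wc_2$, and call $\Sigma_p=\lambda\sum_{x\in p}\bar c(x)$ the *source* of block $p$. Let $\ell$ be an affine function of the color, with gradient $\ell'$ in $(U,V)$.

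A *switch* for $\ell$, with intensity $I>0$ and threshold $\tau$, is a pixel with $c_2-c_1=I\ell'/\lambda$ and $\ell(\frac{c_1+c_2}2)=\tau$. We always take this midpoint with normalized coordinates in $[0,1]^2$. The vote of a switch enters $J$ as

$$I\,w(x)\big(\tau-\ell(u(x))\big),\tag9$$

and the switch adds $\lambda c_1+Iw(x)\ell'$ to the source.

A *ramp* of intensity $I$ consists of $N$ switches of intensity $I/N$, with thresholds $1/N,2/N,\dots,1$. We write $\bar w$ for its mean vote.

**Candidates.** Away from its corner, block $p=(s,t)$ receives the following items.

- If $s$ is even, a ramp for $\ell=a$ of intensity $(\Lambda+2\kappa)D_s^2-h_{aa}-|h_{ab}|$.
- If $t$ is even, a ramp for $\ell=b$ of intensity $(\Lambda+2\kappa)D_t^2-h_{bb}-|h_{ab}|$.
- If $h_{ab}\neq0$, a mixed ramp of intensity $4|h_{ab}|$. It uses $\ell=\frac{a+b}2$ if $h_{ab}<0$, and $\ell=\frac{a+1-b}2$ if $h_{ab}>0$.
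- If $p=(2i,2i)$ and $z_i$ carries a vote, a switch for $\ell=a$ with intensity $\mu\omega_i$ and threshold $\frac12$. Its vote defines $\sigma_i$.

The intensities are positive for large $B$. Put $\sigma_p=\sigma_i$ for $p=(2i,2i)$, and $\sigma_p=0$ elsewhere.

The sum of $\frac I2\ell^2$ over the ramps has the same quadratic part as

$$W_p=\frac{\Lambda+2\kappa}2\big(\mathbf 1_{s\text{ even}}U^2+\mathbf 1_{t\text{ even}}V^2\big)-h_p(a,b).$$

We can therefore give one more non-corner pixel two equal candidates, chosen so that, for every color $c$ and all votes,

$$\Sigma_p=\nabla W_p(c)+\sum_{\text{ramps}}I\big(\bar w-\ell(c)\big)\ell'+(\mu D_s\sigma_p,0).\tag{10}$$

All remaining pixels, including the corner, have both candidates equal to $0$.

The normalized candidates are $O(1)$ in the ramps and $O(B^2)$ at the at most two special pixels. Their absolute values thus sum to $O(B^2)$ in each block. In particular, all candidates have norm $O(B^{-5})$ and lie in the interior of $\mathcal R$.

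### 5.2 Proof of Proposition 3

First assume that $0<\alpha\le B^{-10}$, and note that $|\Omega|^{-5}\le B^{-10}$. Let $(\tilde u,w)$ be $\varepsilon$-critical, and let $u$ minimize $J(\cdot,w)$. Strong convexity gives $\|u-\tilde u\|^2\le2\varepsilon/\lambda$.

By (9), we can choose $\varepsilon$, with polynomially many bits and independent of $\alpha$, so that the normalized coordinates of $u-\tilde u$ are at most $1/B$ and every switch satisfies

$$\big(\tau-\ell(u(x))\big)(w(x)-w')\le B^{-4}\qquad\text{for all }w'\in[0,1].\tag{11}$$

Projecting each channel onto the interval spanned by its candidates does not increase $J$. Hence $u=O(B^{-5})$, the range constraint is inactive, and

$$\lambda(u(x)-\bar c(x))+\sum_{x'\sim x}\rho_{xx'}(u(x)-u(x'))=0.\tag{12}$$

Here $1/\rho_{xx'}$ is the square root in (1) at the *owner* of the edge $xx'$, that is, at its upper or left endpoint.

*Step 1: each block behaves as one node.* An edge whose owner is in neither the last row nor the last column of its block has $1/\rho=O(B^{-5})$. Such edges connect all non-corner pixels of a block by paths of length at most $2B$.

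Two adjacent blocks are joined by $B$ edges, all with $\rho\le\gamma^{-1/2}$. Of these, $B-1$ avoid corners and have $\rho=\gamma^{-1/2}(1+O(B^{-10}))$.

Let $X$ be the largest value of $|U(x)|/D_s$ over all non-corner pixels. By (12), the value at a corner is a convex combination of $0$ and the values at its neighbors. These are non-corner pixels in the same or the next block row, so the bound $X$ also holds at corners.

In block $p$, write the first component of (12) as

$$\sum_{x'\in p,\ x'\sim x}\rho_{xx'}(U(x)-U(x'))=f(x),\qquad\sum_{x\in p}|f(x)|=O\big(B^2(1+X)D_s\big).$$

For an internal edge with $U(x)>U(x')$, sum this equation over the pixels of $p$ at which $U\ge U(x)$. This gives $\rho_{xx'}(U(x)-U(x'))\le\sum|f|$. Let $u_p=(U_p,V_p)$ be the value at the top left pixel of $p$. At all non-corner pixels we obtain

$$U(x)=U_p+O\big(B^{-2}(1+X)D_s\big).\tag{13}$$

Summing (12) over the block now yields

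$$\Lambda U_p+\kappa\sum_{p'\sim p}(U_p-U_{p'})=\Sigma_p^U+O\big((1+X)D_s\big).\tag{14}$$

At a block where $X$ is attained, this gives $\Lambda X=O(B^2+BX)$. So $X=O(1)$ for large $B$. The same estimates hold for $V$, with $D_t$ in place of $D_s$.

*Step 2: the block equations.* By (13), $\ell(u(x))=\ell(u_p)+O(B^{-2})$ at every switch. By (11), all but $O(1)$ switches of a ramp have a vote within $B^{-2}$ of $\mathbf 1_{\tau<\ell(u_p)}$. Hence

$$\bar w=\operatorname{clip}\ell(u_p)+O(B^{-2}).\tag{15}$$

Let $a_p,b_p$ be the normalized coordinates of $u_p$. If $s$ is odd, (10) gives $\Sigma_p^U=0$, so $a_p=O(1/B)$ by (14).

Now let $s=2i$, and divide (14) by $d_i$. The two vertical neighbors contribute $2\kappa a_p+O(1)$. Insert (10) at $c=u_p$, together with (15). The result is $\Lambda(a_p-\operatorname{clip}a_p)=O(B)$, so $a_p$ is within $O(1/B)$ of $[0,1]$. The same holds for $b_p$ when $t$ is even, and hence for the argument of each mixed ramp. With this information, the same substitution gives

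$$\Lambda(a_p-\operatorname{clip}a_p)+\kappa\sum_{p'}(a_p-a_{p'})+\omega_i^{-1}\partial_ah_p(a_p,b_p)-\mu\sigma_p=O(1),\tag{16}$$

where $p'$ runs over the horizontal neighbors of $p$. The symmetric equation holds for $b_p$ in even block columns, without the vote term.

*Step 3: the wires.* Wire $i$ is a tree with $4m+2$ nodes. It consists of the path of values $a_p$ in block row $2i$ and the path of values $b_p$ in block column $2i$, joined by an edge at block $(2i,2i)$. Write $y_e$ for the value at node $e$. Equation (16) and its counterpart read

$$\Lambda(y_e-\operatorname{clip}y_e)+\kappa\sum_{e'\sim e}(y_e-y_{e'})+\mu\phi_e=O(1),$$

where $\phi_e=O(P)$ and

$$\sum_e\phi_e=\frac1{\omega_i}\Big(\sum_jQ_{ij}\,\frac{b_{(2i,2j)}+a_{(2j,2i)}}2+q_i\Big)-\sigma_i.\tag{17}$$

Fix $z'\in[0,1]$, multiply the equation at $e$ by $y_e-z'$, and sum over the wire. The terms containing $\Lambda$ are nonnegative, so

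$$\kappa\sum_{\text{edges }ee'}(y_e-y_{e'})^2+\mu\sum_e\phi_e(y_e-z')\le O(m).\tag{18}$$

The sum of squares is therefore $O(mPB^{-1/2})$.

Define $z_i=\operatorname{clip}(\tilde U/d_i)$, evaluated at the top left pixel of block $(2i,2i)$. By the Cauchy–Schwarz inequality, all values on wire $i$ are within $O(m\sqrt P\,B^{-1/4})$ of $z_i$. Substituting this in (17) and (18) gives

$$\big(\omega_i^{-1}\partial_iF(z)-\sigma_i\big)(z_i-z')\le O\big(m^2P^{3/2}B^{-1/4}\big).$$

For each vote, (11) and (13) give $(\frac12-z_i)(\sigma_i-z')\le O(1/B)$. A polynomially large $B$ makes both bounds at most $\delta$. Since the $\sigma_i$ are votes of pixels, they are binary when $w$ is.

*Step 4: the case $\alpha=0$.* Passing from threshold $0$ to threshold $\alpha$ increases $J$ by an amount between $0$ and $|\Omega|\sqrt\alpha$. An $\frac\varepsilon2$-critical point for threshold $0$ is thus $\varepsilon$-critical for all small positive thresholds. Halving $\varepsilon$ covers this case. ■

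## 6 Proof of Theorem 1

**Hardness in (b).** Apply Proposition 2 to an ITER instance and the sharp ridge, with $\delta_0=\frac14$. Then apply Propositions 1 and 3. A binary $\varepsilon$-critical point yields a binary $\delta$-solution. By Example 1, all ridges satisfy (R) and none is balanced, so we obtain a solution of ITER.

**Hardness in (a).** An instance of a problem in $\mathrm{CLS}=\mathrm{PLS}\cap\mathrm{PPAD}$ reduces both to ITER and to PURE-CIRCUIT, and a solution of either one solves it. Apply the same three propositions with the ridge of Lemma 2. Every $\varepsilon$-critical point yields a solution of ITER or a good point.

**Assertion (c).** Consider a local minimizer $(u,w)$ of an instance built for (b). It is $0$-critical by biconvexity, and $u$ takes values in the interior of $\mathcal R$. Since the regularizer is invariant under adding a constant to $u$, we have $\sum_xu(x)=\sum_x\bar c(x)$.

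Suppose that $0<w(x)<1$ at a pixel with distinct candidates. Then $J(u,\cdot)$ is constant in this vote, so changing it slightly gives another local minimizer. This changes $\sum_x\bar c(x)$ but not $\sum_xu(x)$, a contradiction.

Thus $w$ is binary wherever the candidates differ. Since $J$ has a polynomial Lipschitz constant, any point at a suitable inverse exponential distance from $(u,w)$ rounds to a binary $\varepsilon$-critical point.

**Membership in PLS.** For binary $w$, the ellipsoid method [12] computes in polynomial time a feasible $\tilde u(w)$ that minimizes $J(\cdot,w)$ within $\varepsilon/4$. Let the cost $\tilde J(w)$ be a multiple of $\varepsilon/8$ within $\varepsilon/8$ of $J(\tilde u(w),w)$. Let the neighbor $w'$ of $w$ select, at each pixel, a candidate nearest to $\tilde u(w)$. If $\tilde J(w')\ge\tilde J(w)$, then

$$J(\tilde u(w),w')\ge\min_uJ(u,w')\ge\tilde J(w')-\tfrac{3\varepsilon}8\ge J(\tilde u(w),w)-\tfrac\varepsilon2 .$$

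So every local optimum gives a binary $\varepsilon$-critical point. This places both (a) and (b) in PLS.

**Membership of (a) in PPAD.** If $\alpha=0$, replace it by $(\varepsilon/(2|\Omega|))^2$ and halve $\varepsilon$. Write $z=(u,w)$, and let $\Pi$ be the projection onto the feasible box.

The map $z\mapsto\Pi(z-\nabla J(z))$ has an exponentially bounded Lipschitz constant and can be evaluated to polynomially many bits in polynomial time. Interpolating rounded values on a fine Kuhn triangulation gives a rational map that approximates it uniformly. Finding a point that the original map moves by at most $\eta$, with $\eta$ in binary, is therefore in PPAD [18, 9].

At such a point, the projection inequality gives

$$\langle\nabla J(z),z-z'\rangle\le\eta\,\big(\|\nabla J(z)\|+\operatorname{diam}\big)$$

for all feasible $z'$, where $\operatorname{diam}$ is the diameter of the box. For small $\eta$, biconvexity shows that $z$ is $\varepsilon$-critical. Since $\mathrm{CLS}=\mathrm{PLS}\cap\mathrm{PPAD}$ [10], the proof is complete. ■

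## 7 Conclusion

For the colorization model of [19, 22], an $\varepsilon$-critical point can be reached in a number of rounds polynomial in $1/\varepsilon$. No algorithm reaches one in time polynomial in the input size and $\log(1/\varepsilon)$, unless every problem in CLS is solvable in polynomial time. This applies in particular to every inertial or Bregman variant of the scheme of [22]. Moreover, no polynomial-time post-processing turns sufficiently accurate critical points into binary ones, unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$.

The hard instances use exponentially close candidates, in line with Remark 1, and a smoothing threshold that is zero or inverse polynomial. We leave open whether hardness persists when $\alpha$ is a positive constant fixed together with $\lambda$ and $\gamma$, as in the experiments of [22].
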